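# Spending a Firm-Wide Privacy Budget When Future Experiments Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracker who sees what a consumer is shown across many experiments can infer that consumer's segment. Ponte and Ferecatu (2026) cap this inference with a firm-wide differential privacy budget, which they divide among a known list of experiments. We ask how much the budget can earn when experiments may share their randomization and future experiments are unknown. We assume that segment shares are known and that each experiment's click rates are known, or estimated, at launch. Performance is the average lift over random assignment. For any fixed budget and number of arms, and any tolerance $\delta$, we construct a strategy that meets the budget under pure differential privacy. On every sequence of experiments it earns an $\Omega(1/\log^2(1/\delta))$ share of the best clairvoyant lift at the same budget, up to an additive $O(\delta)$ and the estimation error. This share depends on neither the number of experiments nor the number of segments, whereas dividing the budget among $E$ experiments can lose a factor of order $E$. We also show that no strategy can guarantee more than an $O(1/\log^{3/2}(1/\delta))$ share. Our main tool is an online version of Grothendieck's inequality.

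## 1. Introduction

Firms test banners, rankings and recommendations on the same customers month after month. Each personalized display tells an observer something about the customer, and these disclosures accumulate. Ponte and Ferecatu (2026) propose to govern them with one firm-wide privacy budget $\Gamma$. Their firm knows its portfolio of experiments, gives experiment $e$ a share $\gamma_e$ with $\sum_e\gamma_e\le\Gamma$, and randomizes each experiment separately.

To see what this leaves open, consider Noor, who shops at an online fashion retailer and passes through hundreds of its tests. The tests use different segmentations, but their results may depend on a few common traits, such as price sensitivity. The retailer could take one noisy reading of such a trait and reuse it at no further privacy cost. However, it does not know which traits next year's tests will reward, and a reading that has influenced a display cannot be taken back. Spending early may waste Noor's budget, while waiting forgoes the gains from today's tests.

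We compare a retailer in this position with a clairvoyant one, which knows all future experiments and uses the best joint randomization that the budget permits. The paper has three contributions.

First, we reduce the problem to a matrix problem. For a fixed budget and number of arms, a policy is equivalent, up to constant factors in lift over random assignment, to an increasing sequence of positive semidefinite matrices with bounded diagonal.

Second, we solve this matrix problem online up to a squared logarithm. Given click rates at launch, the resulting *pooled strategy* comes within a factor $O(\log^2(1/\delta))$ and an additive $O(\delta)$ of the clairvoyant lift on every portfolio (Theorem 2). It needs no assumption about how the experiments are related.

Third, we show that a factor $\Omega(\log^{3/2}(1/\delta))$ is unavoidable, even with two arms (Theorem 3). The price of not knowing future experiments is therefore polylogarithmic, with an exponent between $3/2$ and $2$.

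Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 give the strategy and the lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Privacy budgets and online optimization

Our results connect work on budgets that span several releases with work on competing against an offline optimum.

### 2.1. Budgets that span several releases

Adding up budgets is known to be wasteful in special cases. Erlingsson et al. (2014) reuse one randomized answer for a repeated question. Duchi et al. (2018) randomize many coordinates jointly. Bun et al. (2018) obtain square-root composition for an approximation of randomized response under pure local privacy. Pan (2023) charges only the realized privacy loss of a query sequence. For a fixed utility, Kairouz et al. (2016) characterize the optimal mechanism by an exponentially large linear program, and Edmonds et al. (2020) relate local privacy to factorization norms. These papers do not compete with the best mechanism for an arbitrary, unknown sequence of decisions.

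### 2.2. Competing with an offline optimum

The closest work is by Nikolov et al. (2026) and Nikolov and Tang (2026). Using increasing sequences of positive semidefinite matrices, they answer linear queries online, under approximate central privacy, with error polylogarithmically close to that of the best offline factorization. They must answer *every* query accurately, so the hardest queries determine their benchmark. Our firm maximizes total reward, and its benchmark may ignore most experiments and concentrate on one hidden trait. The firm must therefore discover what is worth measuring. Other work on online semidefinite optimization chooses scalar weights for matrices supplied in the input (Elad et al. 2016, Eghbali et al. 2018), whereas we choose the matrices.

We borrow several techniques. Lemma 2 is a martingale version of Krivine's (1977) rounding. Our potential resembles those of matrix multiplicative weights (Arora and Kale 2007), and our prices follow online load balancing (Aspnes et al. 1997). The dyadic schedule comes from private counting (Dwork et al. 2010, Chan et al. 2011). Theorem 3 combines the scale uncertainty of one-way trading (El-Yaniv et al. 2001) with Hilbert-matrix examples of the kind used for matrix martingale inequalities (Nazarov et al. 2002, Junge and Xu 2005).

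## 3. Quantifying the value of a firm-wide privacy budget

### 3.1. The portfolio

A visitor's segment $S$ is drawn from a known distribution $p$ with full support on a finite set $\mathcal S$. A segment records every attribute that any experiment might use, so $\mathcal S$ may be very large.

Experiments $e=1,\dots,E$ arrive in sequence. Each has $K\ge2$ arms, click rates $\mu_e(s,a)\in[0,1]$, and an importance weight $\omega_e>0$. We assume $\sum_e\omega_e\le1$, which amounts to knowing an upper bound on total weight. The firm learns $(\omega_e,\mu_e)$ at launch; Section 4.4 allows estimated rates.

A *policy* is a conditional law of the displays $(A_1,\dots,A_E)$ given $S$. It has *budget* $\Gamma$ if
$$
\mathbb P(A_{1:E}=\mathbf a\mid S=s)\le \mathrm e^{\Gamma}\,\mathbb P(A_{1:E}=\mathbf a\mid S=s')\qquad\text{for all }\mathbf a,s,s'. \tag{1}
$$
This is the guarantee that Ponte and Ferecatu obtain by composition. It protects a visitor who appears in every experiment, and hence one who appears in fewer. A policy is *online* if, for each $e$, the law of $A_{1:e}$ given $S$ depends on the portfolio only through its first $e$ experiments.

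As in their portfolio application, we measure performance against random assignment. With $\bar\mu_e(s)=K^{-1}\sum_a\mu_e(s,a)$, the *lift* is
$$
V=\sum_e\omega_e\,\mathbb E\big[\mu_e(S,A_e)-\bar\mu_e(S)\big].
$$
The *clairvoyant lift* $V^*(\Gamma)$ is the maximum of $V$ over all policies that satisfy (1). In particular, $V^*(0)$ is the lift from showing everyone the best arm. Throughout, $\Gamma>0$, $\beta=\tanh(\Gamma/2)$ and $\kappa=2\sinh(\Gamma/2)$.

For two arms, we say that an experiment has *effect* $\tau:\mathcal S\to[-1,1]$ if $\mu(s,1)=(1+\tau(s))/2$ and $\mu(s,2)=(1-\tau(s))/2$.

### 3.2. The cost of dividing the budget

The known benefits of joint randomization take the following form here.

**Proposition 1.** *Consider $E$ two-arm experiments of weight $1/E$ in which each effect $\tau_e(S)$ is a uniformly distributed sign. If each display $A_e$ has budget $\gamma_e$ on its own and $\sum_e\gamma_e\le\Gamma$, then $V\le\Gamma/(4E)$. In contrast, $V^*(\Gamma)\ge\beta/(2\sqrt{3E})$, and $V^*(\Gamma)\ge\beta/2$ if the effects coincide.*

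For fixed $\Gamma$, even the best division thus loses a factor of order at least $\sqrt E$ on these portfolios, and of order $E$ on some.

### 3.3. Linking private policies to kernels

A *kernel* is a positive semidefinite matrix, indexed by segments, whose diagonal entries are at most one. For $F\succeq0$, write $|v|_F=\sqrt{v^\top Fv}$. Define
$$
v_{e,a}(s)=\frac{\omega_e}{K}\,p_s\big(\mu_e(s,a)-\bar\mu_e(s)\big),\qquad B=\sum_{e,a}|\langle v_{e,a},\mathbf 1\rangle| .
$$

**Lemma 1.** *Every policy with budget $\Gamma$ yields kernels $F_1\preceq\dots\preceq F_E$ such that*
$$
V\le\frac K2\Big(B+\kappa\sum_{e,a}|v_{e,a}|_{F_e}\Big).
$$
*If the policy is online, $F_e$ depends only on the first $e$ experiments.*

**Lemma 2.** *Let $F_1\preceq F_2\preceq\cdots$ be kernels, with $F_e$ depending only on the first $e$ experiments. Some online policy with budget $\Gamma$ satisfies $V\ge V^*(0)$ and*
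$$
V\ge\frac{K}{2(K-1)}\max\Big\{B,\ \mathrm e^{-\pi/2}\beta\sum_{e,a}|v_{e,a}|_{F_e}\Big\}.
$$

Intuitively, $F_e$ records which contrasts between segments have been disclosed so far. Its diagonal records each segment's spending, and the sequence increases because disclosure is irreversible. The policy in Lemma 2 keeps a noisy profile of each visitor, refines it when the kernel grows, and displays the best arm given that profile (see Appendix A).

## 4. A pooled privacy budget spending strategy

### 4.1. The optimization problem

Lemmas 1 and 2 leave the following problem. Vectors $v_t$ arrive with masses $h_t>0$ such that
$$
|v_t(s)|\le h_tp_s\quad\text{for all }s,\qquad \sum_th_t\le1. \tag{2}
$$
The firm chooses increasing kernels $F_t$ and earns $\sum_t|v_t|_{F_t}$.

**Theorem 1 (online Grothendieck inequality).** *For every integer $L\ge2$, a deterministic online rule produces kernels $F_1\preceq F_2\preceq\cdots$ such that, for every sequence satisfying (2) and every $T$,*
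$$
\max_{F\text{ a kernel}}\ \sum_{t\le T}|v_t|_F\ \le\ 800L^2\sum_{t\le T}|v_t|_{F_t}+10\cdot2^{-L}.
$$

The left side is Grothendieck's semidefinite relaxation of $\max_{z\in[-1,1]^{\mathcal S}}\sum_t|\langle v_t,z\rangle|$ (Alon and Naor 2006). The classical inequality rounds it to one point of the cube, chosen with hindsight. Theorem 1 and the proof of Lemma 2 round it to a martingale in the cube, built as the vectors arrive.

### 4.2. The strategy

Set
$$
\delta=2^{-L},\qquad q=3L,\qquad k=9L,\qquad N=2^k-1,\qquad \Lambda=18qk .
$$
A *state* consists of a matrix $M\succeq0$ that summarizes past experiments and a positive diagonal matrix $D=\operatorname{diag}(d_s)$ of segment prices. For a state, define
$$
X=D^{-1/2}MD^{-1/2},\qquad \Sigma=D^{-1/2}X^qD^{-1/2},\qquad \Phi=\operatorname{tr}X^q,
$$
$$
\Psi=\Phi/q+\operatorname{tr}D,\qquad \Omega=\Phi+3q\operatorname{tr}D .
$$
The *target* $\Sigma$ emphasizes the contrasts that have been most valuable relative to their price. Targets need not increase over time, so the firm cannot simply follow them. The next lemma bounds the cost of upgrading an old target to a new one, even when prices have changed.

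**Lemma 3.** *Suppose $M\preceq M'$, $D\preceq D'$, and both targets $\Sigma,\Sigma'$ are kernels. There is an explicit matrix $C\succeq0$, called a bridge, such that*
$$
|v|_{\Sigma'}\le|v|_\Sigma+|v|_C\ \text{ for all }v,\qquad C_{ss}\le4\ \text{ for all }s,\qquad \operatorname{tr}(D'C)\le3(\Omega'-\Omega).
$$

Lay the masses $h_1,h_2,\dots$ end to end on $[0,1]$, and cut this interval into $N$ equal slots. A vector that straddles slots is split into proportional *pieces* $(v,h)$. Start from $M_0=\Sigma_0=C_0=G_0=\widehat F_0=0$ and $D_0=D_0^+=\delta\operatorname{diag}(p)$. When slot $i$ fills, take five steps.

1. **Record.** Give each piece in the slot the weight $w=\delta h+|v|_{\Sigma_{i-1}}$, and set $M_i=M_{i-1}+\sum vv^\top/w$.
2. **Retarget.** Let $D_i$ minimize $\Psi(M_i,D)$ over diagonal $D\succeq D_{i-1}^+$. Let $\Sigma_i$ be the target of $(M_i,D_i)$.
3. **Bridge.** Let $i^-$ be $i$ with its lowest nonzero binary digit set to zero. Let $C_i$ be the bridge from state $i^-$ to state $i$, and set $G_i=G_{i-1}+C_i$.
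4. **Raise prices.** Set $D_i^+=D_i\big(I+\operatorname{diag}(C_i)/\Lambda\big)$.
5. **Spend.** Let $\Pi_i$ be the coordinate projection onto $\{s:(G_i)_{ss}\le16L\Lambda\}$. Set $\widehat F_i=\widehat F_{i-1}+\Pi_iC_i\Pi_i/(16L\Lambda)$.

After placing $v_t$, output the latest $\widehat F_i$ as $F_t$.

Any target can be reached through at most $k$ bridges. Prices rise for the segments that the bridges expose most, which steers later targets away from them. As a result, the cutoff in Step 5 affects only a negligible share of the population (see Appendix B).

### 4.3. The performance of the pooled strategy

The pooled strategy feeds the $K$ vectors $v_{e,a}$ of each new experiment to this rule, each with mass $\omega_e/K$. It implements the resulting kernels through Lemma 2.

**Theorem 2.** *Let $\Gamma>0$, $K\ge2$, and let $L\ge2$ be an integer. The pooled strategy is online and has budget $\Gamma$. On every portfolio as in Section 3.1, it satisfies $V\ge V^*(0)$ and*
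$$
V\ \ge\ \frac{V^*(\Gamma)-10K\sinh(\Gamma/2)\,2^{-L}}{8000\,(K-1)\cosh(\Gamma/2)\,L^2}. \tag{3}
$$

Neither $E$ nor $|\mathcal S|$ appears in (3). For example, take two arms and $\Gamma\le1$. If the clairvoyant lift is at least a fixed multiple of $\Gamma$, a constant $L$ secures a constant share of it, however many experiments the firm runs. Taking $L=\lceil\log_2E\rceil+7$ secures an $\Omega(1/\log^2E)$ share on all the portfolios of Proposition 1.

### 4.4. Estimated click rates

Click rates can be learned from a pilot in which arms are assigned uniformly at random.

**Corollary 1.** *Run the pooled strategy on estimates $\widehat\mu_e\in[0,1]$ available at launch, and let*
$$
\eta=\sum_e\omega_e\sum_sp_s\max_a|\widehat\mu_e(s,a)-\mu_e(s,a)|.
$$
*For visitors whose data do not enter the estimates, (1) holds, and (3) holds with $4\eta$ subtracted from its right side. If $\mu_e$ is constant on each of $J_e$ known cells of segments, a pilot of $T_e$ independent visitors for each experiment gives $\mathbb E\eta\le K\sum_e\omega_e\sqrt{J_e/(2T_e)}$.*

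## 5. The price of not knowing future experiments

We next show that most of the logarithmic loss in Theorem 2 is necessary.

**Theorem 3.** *For every integer $m\ge1$, there are a population and a distribution over two-arm portfolios with the following property for every $\Gamma>0$. Each portfolio has*
$$
V^*(\Gamma)\ge\tfrac1{12}\tanh(\Gamma/2)\,m^2\,4^{-m},
$$
*while every online policy with budget $\Gamma$ has expected lift at most $\pi\sinh(\Gamma/2)\sqrt m\,4^{-m}$.*

Fix $\Gamma$ and take $m=\lfloor L/2\rfloor$. The additive term in (3) is then $o(V^*(\Gamma))$, so $L^2$ cannot be replaced by $o(L^{3/2})$. Two uncertainties multiply in this example. The valuable trait is revealed gradually, which costs a factor $m$. The firm also does not know which customers will be worth more later, which costs a factor $\sqrt m$.

The baseline matters as well. One might prefer to count only the gain over showing everyone the best arm. For that objective, a polylogarithmic guarantee is impossible.

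**Proposition 2.** *For every $\Gamma>0$ and $E\ge2$, there are a population and a distribution over portfolios of $E$ equally weighted two-arm experiments with the following property. Each portfolio has $V^*(\Gamma)-V^*(0)\ge(\mathrm e^\Gamma-1)/(16\mathrm e^{2\Gamma}E)$. Every online policy with budget $\Gamma$ has expected gain $V-V^*(0)$ at most $20\mathrm e^{2\Gamma}/E$ times this amount.*

## 6. Discussion

A firm-wide privacy budget differs from a financial budget because information bought for one experiment can be reused in later ones. Our results suggest allocating the budget to contrasts between customers, and pricing it by segment. For a fixed budget and number of arms, a firm that does so comes within a polylogarithmic factor of the clairvoyant lift over random assignment, up to a chosen tolerance, without forecasting its experiments.

### 6.1. Limitations and future research

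First, we do not close the gap between the exponents $3/2$ and $2$. Second, the factor $(K-1)\cosh(\Gamma/2)$ makes Theorem 2 most informative for few arms and moderate budgets. We do not know the best dependence on $K$ and $\Gamma$. Third, the constants and the number of slots are large, and the strategy uses matrices indexed by segments. It establishes what is attainable, and a practical version remains to be developed. Finally, the guarantee covers displayed outputs. It does not cover clicks or the influence of pilot data on the estimates.

## Appendix A. Private policies and kernels

A vector $y\in\mathbb R^K$ whose entries sum to zero satisfies
$$
\frac{\|y\|_1}{2(K-1)}\le\max_ay_a\le\frac{\|y\|_1}2. \tag{4}
$$
We will apply this using $\sum_av_{e,a}=0$. Also, $(1+\beta)/(1-\beta)=\mathrm e^\Gamma$. Hence, if $|z(s)|\le1$, any function of one random sign with mean $\beta z(S)$ has budget $\Gamma$.

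### A.1. Proof of Proposition 1

Let $P_\pm=\mathbb P(A_e=1\mid\tau_e(S)=\pm1)$. Experiment $e$ contributes $(P_+-P_-)/(2E)$ to the lift. Adding $P_+\le\mathrm e^{\gamma_e}P_-$ and $1-P_-\le\mathrm e^{\gamma_e}(1-P_+)$ gives $P_+-P_-\le\tanh(\gamma_e/2)\le\gamma_e/2$. This proves the first claim.

A sum $R$ of $E$ independent uniform signs has $\mathbb E|R|\ge(\mathbb ER^2)^{3/2}/(\mathbb ER^4)^{1/2}\ge\sqrt{E/3}$. By averaging, some fixed signs $c_e$ satisfy $\mathbb E|\sum_ec_e\tau_e(S)|\ge\sqrt{E/3}$. Draw one sign $\xi$ with mean $\beta\operatorname{sign}(\sum_ec_e\tau_e(S))$, and show arm 1 in experiment $e$ exactly when $c_e\xi=1$. The lift is $\frac{\beta}{2E}\mathbb E|\sum_ec_e\tau_e(S)|$. If the effects coincide, take $c_e=1$. ∎

### A.2. Proof of Lemma 1

Let $P_s$ be the law of the displays in segment $s$, and let $Q=\sum_sp_sP_s$. Under $Q$, the likelihood ratios
$$
\ell_e(s)=P_s(A_{1:e})/Q(A_{1:e})
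$$
form a vector martingale with mean $\mathbf 1$ and entries in $[\mathrm e^{-\Gamma},\mathrm e^\Gamma]$. Each entry therefore has variance at most $(\mathrm e^\Gamma-1)(1-\mathrm e^{-\Gamma})=\kappa^2$. Thus $F_e=\kappa^{-2}\operatorname{Cov}_Q(\ell_e)$ is an increasing sequence of kernels. For an online policy, $F_e$ depends only on the first $e$ experiments.

By (4) and Cauchy–Schwarz,
$$
V=K\sum_e\mathbb E_Q\langle v_{e,A_e},\ell_e\rangle\le\frac K2\sum_{e,a}\mathbb E_Q|\langle v_{e,a},\ell_e\rangle|\le\frac K2\Big(B+\kappa\sum_{e,a}|v_{e,a}|_{F_e}\Big).\qquad∎
$$

### A.3. Proof of Lemma 2

**The profile.** On $[-1,1]$, write $\arcsin x=\sum_{j\ge0}c_jx^{2j+1}$. Then $c_j>0$, $\sum_jc_j=\pi/2$, and $\operatorname{arsinh}x=\sum_j(-1)^jc_jx^{2j+1}$. Let $\circ$ denote entrywise powers, and put
$$
H_0=0,\qquad H_e=\sum_jc_jF_e^{\circ(2j+1)}.
$$
By the Schur product theorem, entrywise powers preserve the order $\preceq$ on positive semidefinite matrices. Hence $H_e$ increases. Its diagonal is at most $\pi/2$.

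Under a reference law $Q$, let $Z_e\in\mathbb R^{\mathcal S}$ be a centered Gaussian process with independent increments and covariance $H_e$. Define
$$
\phi_e(s)=\exp\!\big((H_e)_{ss}/2-\pi/4\big)\sin Z_e(s).
$$
For $\zeta\sim N(0,\sigma^2)$ we have $\mathbb E\sin(x+\zeta)=\mathrm e^{-\sigma^2/2}\sin x$. So $\phi_e$ is a symmetric $Q$-martingale in $[-1,1]^{\mathcal S}$ with $\phi_0=0$.

**Privacy.** For a visitor in segment $s$, propose the next increment of $Z$ from its reference law. Accept it with probability $(1+\beta\phi_e(s))/2$, and repeat until acceptance. By the martingale property, the accepted increment has relative density $(1+\beta\phi_e(s))/(1+\beta\phi_{e-1}(s))$. The whole path $Z_{1:e}$ thus has density $1+\beta\phi_e(s)\in[1-\beta,1+\beta]$ relative to $Q$.

Display an arm that maximizes $\langle v_{e,a},\mathbf 1+\beta\phi_e\rangle$. The displays are functions of the path, so (1) holds.

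**Lift.** We have
$$
V=K\sum_e\mathbb E_Q\max_a\langle v_{e,a},\mathbf 1+\beta\phi_e\rangle,
$$
which is at least $V^*(0)$ by Jensen's inequality. A symmetric random variable $R$ satisfies $\mathbb E|b+R|\ge\max\{|b|,\mathbb E|R|\}$. By (4), it therefore suffices to prove
$$
\mathbb E_Q|\langle v,\phi_e\rangle|\ge\mathrm e^{-\pi/2}|v|_{F_e}\qquad\text{for every }v. \tag{5}
$$

Drop the index $e$ and assume $|v|_F>0$. Put $u=Fv/|v|_F$. Then $\langle v,u\rangle=|v|_F$ and $uu^\top\preceq F$, so $|u_s|\le1$. Let $g_s=\operatorname{arsinh}u_s$. For every $y$, Cauchy–Schwarz and the Schur product theorem give
$$
\langle y,g\rangle^2\le\frac\pi2\sum_jc_j\langle y,u^{\circ(2j+1)}\rangle^2\le\frac\pi2\,y^\top Hy .
$$
Hence $g=Hy_0$ for some $y_0$ with $y_0^\top Hy_0\le\pi/2$. The Gaussian variable $R=\langle y_0,Z\rangle$ has variance at most $\pi/2$ and covariance $g_s$ with $Z(s)$.

Centered jointly Gaussian variables satisfy
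$$
\mathbb E[\sin R_1\sin R_2]=\mathrm e^{-(\operatorname{Var}R_1+\operatorname{Var}R_2)/2}\sinh\operatorname{Cov}(R_1,R_2).
$$
It follows that $\mathbb E_Q[\phi(s)\sin R]=\mathrm e^{-\pi/4-\operatorname{Var}R/2}\,u_s$. Taking the inner product with $v$ and using $|\sin R|\le1$ proves (5). ∎

## Appendix B. Analysis of the pooled strategy

For a state $(M,D)$, let $Y=M^{1/2}D^{-1}M^{1/2}$. Then
$$
\Phi=\operatorname{tr}Y^q,\qquad \Sigma=D^{-1}M^{1/2}Y^{q-1}M^{1/2}D^{-1},\qquad \frac{\partial\Phi}{\partial d_s}=-q\Sigma_{ss}. \tag{6}
$$
In particular, $\Phi$ is nonincreasing in each price.

### B.1. Proof of Lemma 3

We use the following inequality. If $0\preceq P\preceq R$, $a>0$ and $b\ge1$, then
$$
\operatorname{tr}(P^aR^b)\ge\operatorname{tr}P^{a+b}. \tag{7}
$$
Indeed, if $x$ is a unit eigenvector of $P$ with eigenvalue $\lambda$, Jensen's inequality gives $x^\top R^bx\ge(x^\top Rx)^b\ge\lambda^b$.

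Use tildes for the intermediate state $(M,D')$, so that $\widetilde Y\preceq Y$ and $\widetilde X\preceq X'$. Let $b=(q-1)/2$ and
$$
U=D^{-1}M^{1/2}Y^b,\qquad \widetilde U=D'^{-1}M^{1/2}\widetilde Y^b .
$$
By (6), $UU^\top=\Sigma$ and $\widetilde U\widetilde U^\top=\widetilde\Sigma$. Polar decomposition gives an orthogonal $O$ with $\widetilde U=D'^{-1/2}\widetilde X^{q/2}O$. Define
$$
U'=D'^{-1/2}X'^{q/2}O,\qquad C=(U-U')(U-U')^\top .
$$
Since $U'U'^\top=\Sigma'$, the first claim is the triangle inequality. The second holds because the rows of $U$ and $U'$ have norm at most one.

For the third, write $D'^{1/2}(U-U')=R_1+R_2+R_3$, where
$$
R_1=D'^{1/2}(I-D'^{-1}D)U,\qquad R_2=D'^{-1/2}M^{1/2}(Y^b-\widetilde Y^b),\qquad R_3=(\widetilde X^{q/2}-X'^{q/2})O .
$$
Using (7) in the last two lines, their squared Frobenius norms satisfy
$$
\begin{aligned}
\|R_1\|^2&=\sum_sd'_s(1-d_s/d'_s)^2\Sigma_{ss}\le\operatorname{tr}(D'-D),\\
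\|R_2\|^2&=\operatorname{tr}(\widetilde YY^{q-1})-2\operatorname{tr}(\widetilde Y^{b+1}Y^b)+\widetilde\Phi\le\Phi-\widetilde\Phi,\\
\|R_3\|^2&=\Phi'-2\operatorname{tr}(\widetilde X^{q/2}X'^{q/2})+\widetilde\Phi\le\Phi'-\widetilde\Phi .
\end{aligned}
$$
By (6) and the convexity of $Y\mapsto\operatorname{tr}Y^q$ on positive semidefinite matrices,
$$
\Phi-\widetilde\Phi\le q\operatorname{tr}\big(Y^{q-1}(Y-\widetilde Y)\big)=q\sum_s\Big(\frac1{d_s}-\frac1{d'_s}\Big)d_s^2\Sigma_{ss}\le q\operatorname{tr}(D'-D).
$$
Therefore
$$
\operatorname{tr}(D'C)\le3\sum_{j=1}^3\|R_j\|^2\le3\big[\Phi'-\Phi+(2q+1)\operatorname{tr}(D'-D)\big]\le3(\Omega'-\Omega).\qquad∎
$$

### B.2. Proof of Theorem 1

**Feasibility.** The minimizer in Step 2 exists because $\Psi$ is continuous and at least $\operatorname{tr}D$. Raising any price is feasible, so (6) gives $1-(\Sigma_i)_{ss}\ge0$ at the minimizer. Each target is thus a kernel. Both $M_i$ and $D_i$ increase, so Lemma 3 applies to any two states. In particular, $\Omega_i$ is nondecreasing.

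The matrices $\widehat F_i$ increase. They are kernels because segment $s$ is permanently excluded as soon as $(G_i)_{ss}$ exceeds $16L\Lambda$.

Let $W_i$ be the total weight of the pieces in the first $i$ slots. Any kernel $F$ and piece $(v,h)$ satisfy $|v|_F\le\|v\|_1\le h$. Hence $W_i\le1+\delta$.

**The potential stays small.** We prove by induction that
$$
\Psi_i\le4(\delta+W_i)\le6. \tag{8}
$$
The second inequality follows from $\delta\le1/4$, and $\Psi_0=\delta$. Assume (8) up to index $i$, and fix $j\le i$.

For a piece in slot $j+1$, put $x=D_j^{-1/2}v/\sqrt w$. From $D_j\succeq\delta\operatorname{diag}(p)$ and the definition of $w$,
$$
\|x\|^2\le\frac{h^2}{\delta w}\le\frac h{\delta^2}\le\frac w{\delta^3},\qquad x^\top X_j^qx=\frac{|v|^2_{\Sigma_j}}w\le w .
$$
Hölder's inequality and $\delta^{-3/q}=2$ now give
$$
x^\top X_j^{q-1}x\le(x^\top X_j^qx)^{1-1/q}\|x\|^{2/q}\le2w .
$$

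Let $\Delta=\sum xx^\top$ over the slot, so that $\operatorname{tr}\Delta\le\nu:=1/(N\delta^2)$. In the expansion of $\operatorname{tr}(X_j+\Delta)^q$, a product with $r\ge2$ factors $\Delta$ has trace at most $\|X_j\|_{\rm op}^{q-r}\nu^r\le6q\,\nu^r$, by (8). Since $q\nu\le1$, we have $\sum_{r\ge2}\binom qr\nu^r\le(q\nu)^2$. Also $6(q\nu)^2\le\delta/N$, because $54L^22^{5L}\le2^{9L}-1$ for $L\ge2$. Hence
$$
\Phi(M_{j+1},D_j)/q\le\Phi_j/q+2(W_{j+1}-W_j)+\delta/N .
$$
The matrix $D_j^+\succeq D_j$ is feasible in Step 2, so
$$
\Psi_{j+1}\le\Psi_j+2(W_{j+1}-W_j)+\delta/N+\operatorname{tr}(D_jC_j)/\Lambda . \tag{9}
$$

The intervals $(j^-,j]$ have $k$ possible lengths, and those of equal length are disjoint. By Lemma 3 and $\Omega_i\le3q\Psi_i$,
$$
\sum_{j\le i}\operatorname{tr}(D_jC_j)\le3k\,\Omega_i\le9qk\,\Psi_i=\Lambda\Psi_i/2 .
$$
Summing (9) gives $\Psi_{i+1}\le2\delta+2W_{i+1}+\Psi_i/2\le4(\delta+W_{i+1})$. This proves (8).

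**The weights bound the offline optimum.** Suppose $i$ slots are full after $v_T$ is placed. By (8), $\|X_i\|_{\rm op}\le(6q)^{1/q}\le2$, so $M_i\preceq2D_i$. For any kernel $F$, Cauchy–Schwarz over the pieces in full slots gives
$$
\sum|v|_F\le\sqrt{W_i\operatorname{tr}(FM_i)}\le\sqrt{2W_i\operatorname{tr}D_i}\le3(W_i+\delta).
$$
The unfinished slot contributes at most $1/N\le\delta$. Thus
$$
\sum_{t\le T}|v_t|_F\le3W_i+4\delta. \tag{10}
$$

**The strategy earns the weights.** Consider a piece $(v,h)$ in slot $j+1$. The chain $j,j^-,(j^-)^-,\dots$ reaches $0$ in at most $k$ steps. Lemma 3 and Cauchy–Schwarz therefore give
$$
|v|_{\Sigma_j}\le\sqrt k\,|v|_{G_j}. \tag{11}
$$

It remains to account for the cutoff in Step 5. Let $y_s=(G_j)_{ss}/\Lambda$. Since $1+x\ge2^x$ on $[0,1]$, Step 4 gives $(D_j^+)_{ss}\ge\delta p_s2^{y_s}$. Moreover $\operatorname{tr}D_j^+\le6(1+4/\Lambda)\le8$. Hence $\sum_sp_s2^{y_s}\le8/\delta$.

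Consider the block matrices
$$
R=[C_1^{1/2},\dots,C_j^{1/2}],\qquad \widehat R=[\Pi_1C_1^{1/2},\dots,\Pi_jC_j^{1/2}].
$$
They satisfy $RR^\top=G_j$ and $\widehat R\widehat R^\top=16L\Lambda\,\widehat F_j$. Row $s$ of $R-\widehat R$ vanishes unless $y_s>16L$. In that case its norm is at most $\sqrt{\Lambda y_s}\le\sqrt\Lambda\,2^{y_s/2}\le\sqrt\Lambda\,\delta^82^{y_s}$. Using $|v(s)|\le hp_s$, we obtain
$$
|v|_{G_j}\le\sqrt{16L\Lambda}\,|v|_{\widehat F_j}+8\sqrt\Lambda\,\delta^7h .
$$
Now $\sqrt{16kL\Lambda}\le265L^2$ and $8\sqrt{k\Lambda}\le530L^{3/2}\le\delta^{-6}$. With (11), this yields
$$
w\le265L^2|v|_{\widehat F_j}+2\delta h .
$$
If the piece belongs to $v_t$, then $F_t\succeq\widehat F_j$. Summing over pieces gives $W_i\le265L^2\sum_{t\le T}|v_t|_{F_t}+2\delta$. Substituting into (10) proves the theorem. ∎

### B.3. Proof of Theorem 2

The vectors $v_{e,a}$ with masses $\omega_e/K$ satisfy (2). Let $F_e$ be the output after the last vector of experiment $e$, and put $\mathcal A=\sum_{e,a}|v_{e,a}|_{F_e}$. Apply Lemma 1 to a clairvoyant optimum, and bound each of its kernels by the final one. Theorem 1 gives
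$$
V^*(\Gamma)\le\frac K2B+\frac K2\kappa\big(800L^2\mathcal A+10\delta\big).
$$
By Lemma 2, $\frac K2B\le(K-1)V$ and $\frac K2\mathcal A\le(K-1)\mathrm e^{\pi/2}V/\beta$. Inequality (3) follows from $\kappa/\beta=2\cosh(\Gamma/2)$ and $1+1600\mathrm e^{\pi/2}<8000$. The remaining claims are part of Lemma 2. ∎

### B.4. Proof of Corollary 1

Condition on the estimates. Privacy holds for any input rates. Replacing $\mu$ by $\widehat\mu$ changes the lift of every fixed policy, and hence $V^*(\Gamma)$, by at most $2\eta$. Applying Theorem 2 to $\widehat\mu$ gives the first claim.

For a cell of mass $c$ and a given arm, the pilot count $R$ is binomial with parameters $T_e$ and $c/K$. Use the sample mean, or $1/2$ if $R=0$. Its mean squared error is at most $\mathbb E[1/(2(R+1))]\le K/(2T_ec)$. The expected largest error over the $K$ arms is thus at most $K/\sqrt{2T_ec}$. Multiply by $c$, sum over cells, and use $\sum\sqrt c\le\sqrt{J_e}$. ∎

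## Appendix C. Lower bounds

### C.1. Proof of Theorem 3

**The portfolio.** Let $n=2^m$. A segment is a uniformly distributed triple $(g,j,\sigma)$, with $g\in\{0,1\}^m$, $j\in\{1,\dots,n\}$ and $\sigma=(\sigma_0,\dots,\sigma_{m-1})\in\{\pm1\}^m$. Draw a hidden string $g^*\in\{0,1\}^m$ and hidden signs $\epsilon_{r,j}$, all independent and uniform.

*Audience $r$* consists of the segments whose $g$ agrees with $g^*$ in the first $r$ bits. Let $p^{(r)}$ be the uniform distribution on it. The experiments are the pairs $(r,t)$ with $0\le r<m$ and $1\le t\le n$, in lexicographic order. Experiment $(r,t)$ has weight $2^r4^{-m}$, so the weights sum to less than one. Its effect is
$$
\tau_{r,t}(g,j,\sigma)=\frac{\sigma_r\,\epsilon_{r,j}}{t-j+1}
$$
for segments in audience $r$ with $j\le t$, and zero otherwise. Put $x_{r,t}(s)=p^{(r)}_s\tau_{r,t}(s)$.

**The clairvoyant lift.** Let $z(s)=\sigma_r\epsilon_{r,j}$ if $g$ first differs from $g^*$ in bit $r+1$, and let $z(s)=0$ if $g=g^*$. Draw one sign with mean $\beta z(S)$. Show arm 1 throughout if it is positive, and arm 2 otherwise. The lift is $\frac\beta24^{-m}\sum_{r,t}\langle x_{r,t},z\rangle$.

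Half of audience $r$ first differs from $g^*$ in bit $r+1$. The other half contributes nothing to $\langle x_{r,t},z\rangle$, because $\sigma_r$ has mean zero. So
$$
\langle x_{r,t},z\rangle=\frac1{2n}\sum_{i\le t}\frac1i\ge\frac{t\ln n}{2n^2}.
$$
Summing gives $V^*(\Gamma)\ge\frac{\ln2}8\beta m^24^{-m}\ge\frac1{12}\beta m^24^{-m}$.

**A bound on future experiments.** Let $\mathbb E_e$ denote expectation given the hidden variables used by the experiments up to $e=(r,t_0)$. We claim that
$$
\mathbb E_e\sum_{e'\ge e}x_{e'}x_{e'}^\top\preceq\frac{\pi^2}n\operatorname{diag}(p^{(r)})=\frac{\pi^2}n\,\mathbb E_e\operatorname{diag}(p^{(m)}). \tag{12}
$$
The equality holds because the remaining bits of $g^*$ are uniform. For the inequality, fix $f\in\mathbb R^{\mathcal S}$. For $u\ge r$, let $f_u(j)$ be the mean of $\sigma_uf$ under $p^{(u)}$ given $j$. Then
$$
\langle x_{u,t},f\rangle=\frac1n\sum_{j\le t}\frac{\epsilon_{u,j}f_u(j)}{t-j+1}.
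$$

Among these signs, only $\epsilon_{r,j}$ with $j\le t_0$ are known, and every cross term involving another sign has mean zero. Hilbert's inequality states that the matrix $(1/(a+b+1))_{a,b\ge0}$ has operator norm $\pi$. The known signs therefore contribute at most $\frac{\pi^2}{n^2}\sum_{j\le t_0}f_r(j)^2$ to $\mathbb E_e\sum_{e'\ge e}\langle x_{e'},f\rangle^2$. Each unknown sign contributes at most $\frac{\pi^2}{6n^2}\mathbb E_ef_u(j)^2$. Hence
$$
\mathbb E_e\sum_{e'\ge e}\langle x_{e'},f\rangle^2\le\frac{\pi^2}n\sum_{u\ge r}\mathbb E_e\frac1n\sum_jf_u(j)^2 .
$$

Let $\widehat f_u(g,j)$ be the average of $\sigma_uf(g,j,\sigma)$ over $\sigma$. By Jensen's inequality and $\mathbb E_ep^{(u)}=p^{(r)}$, the term with index $u$ is at most $\mathbb E_{p^{(r)}}\widehat f_u^{\,2}$. The functions $\sigma_u$ are orthonormal, so Bessel's inequality bounds the sum over $u$ by $\mathbb E_{p^{(r)}}f^2$. This proves (12).

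**The online lift.** Take the kernels $F_e$ of Lemma 1, with $F_0=0$. Each increment $F_e-F_{e-1}$ is positive semidefinite and is determined at experiment $e$. By (12),
$$
\begin{aligned}
\mathbb E\sum_e|x_e|_{F_e}^2&=\mathbb E\sum_e\operatorname{tr}\Big((F_e-F_{e-1})\,\mathbb E_e\sum_{e'\ge e}x_{e'}x_{e'}^\top\Big)\\
&\le\frac{\pi^2}n\,\mathbb E\operatorname{tr}\big(F_E\operatorname{diag}(p^{(m)})\big)\le\frac{\pi^2}n .
\end{aligned}
$$
There are $mn$ experiments, so Cauchy–Schwarz gives $\mathbb E\sum_e|x_e|_{F_e}\le\pi\sqrt m$. Here $B=0$ and $v_{e,a}=\pm4^{-m}x_e/4$. Lemma 1 thus yields $\mathbb EV\le\pi\sinh(\Gamma/2)\sqrt m\,4^{-m}$. ∎

### C.2. Proof of Proposition 2

**The portfolio.** Let segments be uniform pairs $(j,\sigma)\in\{1,\dots,E\}\times\{\pm1\}$, and draw independent uniform hidden signs $z_j$. Put $\alpha=(\mathrm e^\Gamma-1)/(2E)$ and $\theta=\mathrm e^\Gamma-\alpha>1$. For $j\le i$, experiment $i$ has effect $\mathrm e^{-\Gamma}$ on $(j,z_j)$ and $-\theta\mathrm e^{-\Gamma}$ on $(j,-z_j)$. Its effect is zero elsewhere.

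Arm 2 is best on average. With $\ell_i$ and $Q$ as in Appendix A.2 and $c=\mathrm e^{-\Gamma}/(2E^2)$,
$$
V-V^*(0)=c\sum_i\mathbb E_Q\big[\mathbf 1\{A_i=1\}R_i\big],\qquad R_i=\sum_{j\le i}\big[\ell_i(j,z_j)-\theta\ell_i(j,-z_j)\big].
$$

**The clairvoyant gain.** Draw one sign with mean $\beta\sigma z_j$, and show arm 1 throughout exactly when it is positive. The gain is
$$
c\sum_i\frac{i\alpha}{1+\mathrm e^\Gamma}\ge\frac{cE^2\alpha}{4\mathrm e^\Gamma}=\frac{\mathrm e^\Gamma-1}{16\mathrm e^{2\Gamma}E}.
$$

**The online gain.** Call experiment $i$ a *success* if $R_i>0$. Let $\lambda=\min_s\ell_i(s)\in[\mathrm e^{-\Gamma},1]$. By (1), each summand of $R_i$ is at most $\alpha\lambda$, so $R_i\le E\alpha$.

Put $u_{i,j}=\ell_i(j,z_j)-\ell_i(j,-z_j)$, which is always at least $-(\mathrm e^\Gamma-1)$. At a success, every summand of $R_i$ exceeds $-E\alpha\lambda$. Hence, for all $j\le i$,
$$
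u_{i,j}\ge(\theta-1-E\alpha)\lambda\ge(\mathrm e^\Gamma-1)\mathrm e^{-\Gamma}/4 .
$$

Draw the hidden signs at random and the displays from $Q$, and condition on $z_{1:i}$ and $A_{1:i}$ for some $i<E$. The policy is online, so $\ell_i$ is determined and $z_{i+1}$ is still uniform. Thus $(u_{i',i+1})_{i'>i}$ is a martingale with conditional mean zero. Stop it at the next success, or at $E$ if there is none. The two bounds on $u$ show that another success has conditional probability at most $1/(1+\mathrm e^{-\Gamma}/4)$.

The expected number of successes is therefore at most $1+4\mathrm e^\Gamma\le5\mathrm e^\Gamma$. The expected gain is at most $5\mathrm e^\Gamma cE\alpha$, which is $20\mathrm e^{2\Gamma}/E$ times the clairvoyant bound. ∎
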